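# Limits of Linear Relaxations for Survivable Hierarchical Network Design

Claude

*Autonomous unpublished manuscript*

The 2-edge connected star subgraph problem asks for a cheapest two-level network in which concentrators form a 2-edge connected backbone and every other node is attached to a concentrator. In this article, we ask how strong a linear relaxation of this problem can be when there are $n+1$ nodes and the costs are non-negative but not necessarily metric. We show that the relaxation given by the cut, clique, extended $F$-partition, and star-path inequalities has integrality gap $\Omega(n)$. We give a formulation of polynomial size with gap $O(\sqrt n\log n)$. Our main result limits any further improvement. Fix $0<\varepsilon<1/10$ and let $n$ be large. If the known relaxation is strengthened with any number of new variables and at most $2^{n^{\varepsilon/500}}$ inequalities, chosen independently of the costs, then its gap is still at least $n^{3-2\sqrt2-\varepsilon}$, where $3-2\sqrt2=0.1715\ldots$. No complexity assumption is used.

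**Keywords:** hierarchical network; survivability; integrality gap; extended formulation; $F$-partition inequality; star-path inequality

## 1. INTRODUCTION

In a two-level telecommunications network, users are attached to concentrators, and the concentrators are joined by a backbone that must survive the failure of one edge. Fouilhoux et al. [10] call the resulting design problem the 2-edge connected star subgraph problem (2ECSSP). Their model adapts the ring star model of Labbé et al. [18], and Karaşan et al. [14] treat a variant with dual homing. The model is strengthened in [10] by star-path inequalities and by an extension of the $F$-partition inequalities of Mahjoub [19]. On instances derived from TSPLIB, the resulting bounds are within 1% of the optimum. Our subject is the worst case: how strong is this relaxation, and how much can be gained by adding to it?

The 2ECSSP is related to fault-tolerant group Steiner problems. Khandekar et al. [15] obtain an $O(\sqrt n\log n)$ approximation for an edge-weighted problem of this kind, and reduce Label Cover to a directed one. Chalermsook et al. [5] observe that the reduction also works for undirected graphs with node costs and two disjoint paths. It excludes a ratio of $2^{\log^{1-\varepsilon}n}$ unless NP has quasipolynomial algorithms, and it gives polynomial hardness under the sliding scale conjecture. Our instances use the same mechanism: a node can join the backbone only if two of its neighbors do.

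Unconditional lower bounds for linear formulations go back to Yannakakis [21], and Braun et al. [3] extend them to approximation. For constraint satisfaction, Kothari et al. [17] and Kothari and Lin [16] transfer lower bounds from hierarchies to general linear and semidefinite formulations, respectively. Pelleriti and Pokutta [20] prove exponential size bounds at constant factors for several problems, including the metric traveling salesman problem. Hajiaghayi and Yun [12] show that formulations of polynomial size cannot have gap $n^{o(1)}$ for directed Steiner tree. For that problem, however, every fixed positive exponent can be achieved in polynomial size.

The exponent $3-2\sqrt2$ is known as the log-density threshold of the smallest $p$-edge subgraph problem [7] and of Label Cover [9]. Chlamtáč and Manurangsi [8] prove a matching gap for the former problem after about $\log n$ rounds of the Sherali–Adams hierarchy. Jones et al. [13] prove related sum-of-squares bounds for densest subgraph. These gaps concern particular hierarchies.

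We prove a gap with exponent $3-2\sqrt2-\varepsilon$ for every cost-independent linear formulation of the 2ECSSP of size at most $2^{n^{\varepsilon/500}}$. The bound holds even if the exponentially many inequalities of [10] are added without being counted. We know of no earlier bound at this exponent for general formulations, either for the 2ECSSP or for the group Steiner problems above. Our instances have nonmetric costs and positive concentrator costs, so the results do not conflict with the experiments of [10].

The proof builds on pseudocalibration, introduced by Barak et al. [2] and applied to extended formulations by Brown-Cohen and Raghavendra [4]. It also uses the decomposition into dense pieces of [11, 17]. The new ingredients are a moment estimate that is valid up to the log-density threshold, and a decomposition of sets of solutions guided by a graph potential of the type used in [8].

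Section 2 recalls the model. Section 3 bounds the gaps of the known relaxation and of a compact formulation. Section 4 proves the main theorem, with one estimate deferred to the appendix, and Section 5 concludes.

## 2. NOTATION AND MATHEMATICAL MODEL

Let $G=(V,E)$ be the complete graph on $V=\{0,\dots,n\}$, with root $0$. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. We write $x(F)=\sum_{e\in F}x_e$, $[q]=\{1,\dots,q\}$, and $a^-=\max\{-a,0\}$.

A backbone edge $e$ costs $c_e\ge0$, and assigning node $i$ to node $j$ costs $d_{ij}\ge0$. A node assigned to itself is a concentrator. The 2ECSSP is to minimize $\sum_ec_ex_e+\sum_{i,j}d_{ij}y_{ij}$ over the 0-1 solutions of

$$\sum_{j\in V}y_{ij}=1\quad\forall i\in V,\qquad y_{00}=1,\qquad x,y\ge0,\tag{1}$$

$$x_{ij}+y_{ij}\le y_{jj}\quad\forall i,j\in V,\ i\ne j,\tag{2}$$

$$x(\delta(S))\ge2\sum_{j\in S}y_{ij}\quad\forall S\subseteq V\setminus\{0\},\ i\in S.\tag{3}$$

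Let $\mathcal P_n$ be the convex hull of these solutions. Three further families are shown in [10] to be valid for $\mathcal P_n$. The triangle inequalities, which together with (2) make up the clique inequalities, are

$$y_{ij}+y_{jk}+y_{ki}\le1\tag{4}$$

for distinct $i,j,k\ne0$. The extended $F$-partition inequalities are

$$x(\delta(V_0,\dots,V_p)\setminus F)+\sum_{l=1}^p\sum_{j\notin V_l}y_{i_lj}\ge p-k.\tag{5}$$

Here $V_0,\dots,V_p$ is a partition of $V$ with $0\in V_0$ and $i_l\in V_l$, the set $\delta(V_0,\dots,V_p)$ consists of the edges between different parts, and $F\subseteq\delta(V_0)$ has $2k+1$ edges. The star-path inequalities are

$$\sum_{l=1}^h(x_{i_{l-1}i_l}+y_{i_0i_l})\le\sum_{l=1}^hy_{i_li_l}\tag{6}$$

for distinct $i_0,\dots,i_h\ne0$. We denote by $\mathcal Q_n$ the polytope defined by (1)–(6).

A *relaxation* is a polyhedron $Q\supseteq\mathcal P_n$. Its *size* is the least number of inequalities in a linear system whose projection onto $(x,y)$ is $Q$. Additional variables and equations are not counted, and the coefficients may be arbitrary reals. The *gap* of $Q$ is the least $\alpha\le\infty$ such that, for all non-negative costs, the minimum over $\mathcal P_n$ is at most $\alpha$ times the minimum over $Q$. As with $\mathcal Q_n$, one polyhedron serves for all costs.

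## 3. POLYHEDRAL ANALYSIS

### 3.1. The Known Relaxation

We begin with a condition under which inequalities (5) are redundant.

**Lemma 1.** *If $(x,y)$ satisfies (1)–(3) and $x_e\le2/3$ for all $e\in E$, then it satisfies (5).*

**Proof.** By (1) and (3), $x(\delta(V_l))+2\sum_{j\notin V_l}y_{i_lj}\ge2$ for $l=1,\dots,p$. Summing, we find that twice the left-hand side of (5) is at least $2p+x(\delta(V_0))-2x(F)$. It therefore suffices to show that $2x(F)-x(\delta(V_0))\le2k$.

If $k\ge1$, this expression is at most $x(F)\le\frac23(2k+1)\le2k$. If $k=0$, write $F=\{uv\}$ with $v\notin V_0$. Then (3) and (2) give $x(\delta(V_0))\ge2y_{vv}\ge2x_{uv}$. ■

The weakness of $\mathcal Q_n$ is that many fractional edges can pass through a node that is almost closed.

**Theorem 1.** *For $n\ge7$, the gap of $\mathcal Q_n$ is at least $(n-2)/6$.*

**Proof.** Let $h=\lfloor(n-1)/2\rfloor\ge3$. Choose node sets $K,K'$ of size $h+1$ with $K\cap K'=\{v\}$ and $0\in K\setminus\{v\}$. Let $T$ consist of the one or two remaining nodes.

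Edges inside $K$ or inside $K'$ cost 0, and all other edges cost 1. Set $d_{vv}=1$, and set $d_{tj}=1$ for $t\in T$ and $j\notin K'\setminus\{v\}$. All other assignments cost 0. A solution of cost 0 would have a concentrator in $K'\setminus\{v\}$, and its backbone would have to pass through $v$. Hence the optimum is at least 1.

Now put $x_e=2/h$ on the edges of cost 0. Put $y_{00}=1$ and

$$y_{jj}=3/h,\quad y_{j0}=1-3/h\quad(j\notin T\cup\{0\}),\qquad y_{tj}=1/h\quad(t\in T,\ j\in K'\setminus\{v\}).$$

All other variables are 0. Constraints (1) and (4) hold, as does (2) for $j=0$. For $j\ne0$ and any $i,i'\ne j$, we have $x_{ij}+y_{i'j}\le y_{jj}$. This gives (6) and the rest of (2).

If $S\subseteq T$, the right-hand side of (3) is 0. Every other $S$ in (3) splits $K$ or $K'$, so $x(\delta(S))\ge h\cdot2/h=2$. Finally, Lemma 1 gives (5). Thus $\mathcal Q_n$ contains a point of cost $3/h$. ■

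### 3.2. A Compact Formulation

This example suggests limiting the flow through each node. For $i\ne0$ and $j\in V$, let $\mathcal D_{ij}$ be the set of points satisfying (1), (2), $y_{ij}=1$, and, if $j\neq 0$, the following condition: there is a flow of value 2 from $0$ to $j$ in which at most $x_e$ units in total cross each edge $e$ and at most $2y_{vv}$ units enter each node $v$.

Let $\mathcal R_n$ be the set of points that satisfy (4) and lie in $\operatorname{conv}(\bigcup_j\mathcal D_{ij})$ for every $i\ne0$.

**Lemma 2.** *$\mathcal R_n$ is a relaxation of size $O(n^4)$. Its points satisfy (1)–(4) and (6).*

**Proof.** An integer solution that assigns $i$ to $j$ lies in $\mathcal D_{ij}$, so $\mathcal P_n\subseteq\mathcal R_n$. Each $\mathcal D_{ij}$ is the projection of a polytope with $O(n^2)$ inequalities. The size bound follows from the disjunctive formulation of Balas [1].

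Inequality (3) for $(S,i)$ holds on each $\mathcal D_{ij}$, since the flow crosses $\delta(S)$ when $j\in S$.

It remains to verify (6) on each $\mathcal D_{i_0j}$. If $j\notin\{i_1,\dots,i_h\}$, it follows from $x_{i_{l-1}i_l}\le y_{i_li_l}$. If $j=i_g$ with $g\ge1$, then $y_{i_0i_0}=0$ and $\sum_ly_{i_0i_l}=1=y_{jj}$. Bounding $x_{i_{l-1}i_l}$ by $y_{i_{l-1}i_{l-1}}$ for $l\le g$, and by $y_{i_li_l}$ for $l>g$, yields (6). ■

Chekuri et al. [6] prove that the multiroute flow relaxation of node-weighted survivable network design, with requirements at most $k$, has gap $O(k\log n)$. We use the following case, in which edge costs are handled by subdividing edges.

> Let the nodes and edges of $G$ have non-negative costs, let $T\subseteq V\setminus\{0\}$, and let $z\geq 0$ be indexed by the nodes and edges. Suppose that for each $j\in T$ there is a random pair of edge-disjoint $0$–$j$ paths whose union contains each node or edge $a$ with probability at most $z_a$. Then some subgraph of cost $O(\log n)$ times the cost of $z$ contains two edge-disjoint $0$–$j$ paths for every $j\in T$.

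We combine it with the standard device of treating large groups by a hitting set (compare [15]).

**Theorem 2.** *The gap of $\mathcal R_n$ is $O(\sqrt n\log n)$.*

**Proof.** Let $(x,y)\in\mathcal R_n$ have cost $Z$, and give node $v$ the cost $d_{vv}$. For each $i\ne0$, we can write $(x,y)=\sum_jy_{ij}(x^{ij},y^{ij})$ with $(x^{ij},y^{ij})\in\mathcal D_{ij}$.

For $j\ne0$, the associated flow is at most 1 on every arc, so it is a convex combination of 0-1 flows. After cancelling cycles, we obtain a random pair of edge-disjoint $0$–$j$ paths. Its union contains edge $e$ with probability at most $x^{ij}_e$, and node $v$ with probability at most $2y^{ij}_{vv}$.

Let $\gamma_j$ be the least cost of a union of two edge-disjoint $0$–$j$ paths, with $\gamma_0=0$. Then $\sum_jy_{ij}\gamma_j\le2Z$. Put $Z_i=\sum_jd_{ij}y_{ij}$ and

$$J_i=\{j:\gamma_j\le8Z,\ d_{ij}\le4Z_i\}.$$

By Markov's inequality, $\sum_{j\in J_i}y_{ij}\ge1/2$.

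Call $j$ heavy if $y_{jj}\ge n^{-1/2}$. For a heavy node $j\ne0$, we have $(x^{jj},y^{jj})\le\sqrt n\,(x,y)$. By [6], all these nodes can be joined to the root by pairs of edge-disjoint paths at total cost $O(\sqrt n\log n)Z$.

If $J_i$ contains no heavy node, then $|J_i|\ge\sqrt n/2$ by (2). The greedy algorithm meets all such sets with $O(\sqrt n\log n)$ of their nodes. We join each chosen node to the root by a pair of edge-disjoint paths of cost at most $8Z$.

The root and all these pairs form a 2-edge connected backbone that meets every $J_i$. Assigning each remaining node $i$ to a concentrator in $J_i$ adds at most $\sum_i4Z_i\le4Z$. ■

## 4. A LOWER BOUND FOR ALL SMALL FORMULATIONS

We now turn to the main result.

**Theorem 3.** *Fix $0<\varepsilon<1/10$ and let $n$ be sufficiently large. For every relaxation $Q$ of size at most $2^{n^{\varepsilon/500}}$, the gap of $Q\cap\mathcal Q_n$ is at least $n^{3-2\sqrt2-\varepsilon}$. Moreover, this ratio is reached with probability $1-o(1)$ under one distribution of costs in $\{0,1,n\}$ that does not depend on $Q$.*

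We first construct random instances with no cheap solution. We then form a signed average of solutions that is cheap and nearly satisfies every inequality of $Q$. A small correction makes it feasible.

### 4.1. The Instances

Throughout, $\varepsilon$ is fixed and $n$ is large. Let $\rho=\lfloor(n/3)^{3-2\sqrt2}\rfloor$ and $\kappa=1+1/\sqrt2$. Define

$$\sigma=\rho^2,\qquad\pi=\rho^{-\sqrt2},\qquad N=\lfloor\rho^{1+\sqrt2-\varepsilon}\rfloor,\qquad q=\lceil\rho^{2+\sqrt2+\varepsilon}\rceil,$$

$$\Delta=N\pi,\qquad D=\lfloor\rho^{\varepsilon/40}\rfloor,\qquad r=\lfloor\sqrt D\rfloor,\qquad m=2D^2.$$

Then $\Delta\sim\rho^{1-\varepsilon}$, $r\ge n^{\varepsilon/480}$, and

$$\sigma\pi\ge1,\qquad N\pi^\kappa\le\rho^{-\varepsilon},\qquad\sigma^\kappa/q\le\rho^{-\varepsilon}.\tag{7}$$

We use an auxiliary graph $H=(U,L)$ with $|U|=N$. To distinguish it from $G$, we speak of its *vertices* and *links*. Let $\lambda(A)$ be the number of links inside $A\subseteq U$. For disjoint $W,A\subseteq U$, put $\lambda_W(A)=\lambda(W\cup A)-\lambda(W)$.

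A *label* of vertex $u$ is a pair $(u,a)$ with $a\in[q]$. A *table* $C$ specifies a symbol $C(u,a,f)\in[\sigma]$ for each label $(u,a)$ and each link $f$ at $u$. The symbols of one label form its *row*.

A *selection* $\omega=(s,t)\in\Omega=[q]^U\times[\sigma]^L$ picks one label for each vertex and one symbol for each link. For $W\subseteq U$, let $\omega_W$ consist of the $s_u$ with $u\in W$ and the $t_f$ with $f$ meeting $W$. Tables and selections are drawn uniformly and independently.

Let $\nu_u(C,\omega)$ be the number of links $f$ at $u$ with $C(u,s_u,f)\ne t_f$. Define

$$\ell_u=\sigma^{\deg u}\,\mathbf 1[\nu_u=0],\qquad\phi_A=\prod_{u\in A}(\ell_u-1).$$

For fixed $\omega$, the variable $\ell_u$ depends only on the row of $(u,s_u)$ and has mean 1. For a function $g$ of the table, we write $\|g\|_m=(\mathbb E_C|g|^m)^{1/m}$.

**Lemma 3.** *The graph $H$ can be chosen so that the following hold.*

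*(a) Every degree lies between $\Delta/2$ and $2\Delta$.*

*(b) $\lambda(A)\le(\kappa-\varepsilon/2)|A|$ whenever $|A|\le D$.*

*(c) Let $|W|\le D$ and $1\le j\le D$. Suppose that $\lambda_W(A)\le\kappa|A|$ for all $A\subseteq U\setminus W$ with $|A|\le j$. Then, for every value $\xi$ of $\omega_W$ and all functions $b_A:\Omega\to[0,1]$,*

$$\Big\|\sum_{A\subseteq U\setminus W,\ |A|=j}\mathbb E_\omega[b_A\phi_A\mid\omega_W=\xi]\Big\|_m\le16^{-j}.$$

**Proof.** The proof is given in the appendix. ■

We fix such a graph. By (b), the hypothesis of (c) always holds for $W=\emptyset$.

The network has the root, one node for each label, one node for each pair $(f,t)\in L\times[\sigma]$, and one node for each link $f$. The number of nonroot nodes is

$$Nq+|L|(\sigma+1)\le2\rho^{3+2\sqrt2}+2\rho^{4+\sqrt2}\le3\rho^{3+2\sqrt2}\le n.$$

We add dummy nodes to reach $n$. A table $C$ determines the costs as follows.

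- An edge between the root and a label costs 0. An edge between $(u,a)$ and $(f,t)$ costs 0 if $u\in f$ and $C(u,a,f)=t$. Every other edge costs $n$.
- A concentrator at a label costs 1.
- Assigning a link node $f$ to any node outside $\{f\}\times[\sigma]$, including itself, costs $n$.
- All remaining costs $d_{ij}$ are 0.

**Lemma 4.** *With probability $1-o(1)$, every integer solution costs more than $RN$, where $R=\rho^{1-2\varepsilon}$.*

**Proof.** Consider a solution of cost at most $RN<n$. The set $K$ of labels that are concentrators has at most $RN$ elements. Each link node $f$ is assigned to a concentrator $(f,t)$, which has at least two backbone neighbors. Hence, for every link $f$, two distinct labels in $K$ that belong to ends of $f$ have the same symbol on $f$.

Now fix $K$. At most $N/16$ vertices have more than $16R$ labels in $K$, and they meet at most $N\Delta/8$ links. Since $|L|\ge N\Delta/4$, at least $N\Delta/8$ links have at most $32R$ labels of $K$ at their ends. On each such link, two of the symbols coincide with probability at most $(32R)^2/\sigma\le1/2$. These events are independent, as different links use different entries of $C$.

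A union bound over $K$ gives a probability of at most $(Nq+1)^{RN}2^{-N\Delta/8}$. This tends to 0 because $R\log\rho=o(\Delta)$. ■

Each selection $\omega$ defines an integer solution $(x(\omega),y(\omega))$. Its backbone is the union, over all links $f=uv$, of the cycles

$$0,\ (u,s_u),\ (f,t_f),\ (v,s_v),\ 0.$$

Node $f$ is assigned to $(f,t_f)$, and all other nodes outside the backbone are assigned to the root. This solution does not depend on $C$. Its cost is

$$\operatorname{cost}_C(\omega)=N+n\sum_{u\in U}\nu_u(C,\omega).\tag{8}$$

Every backbone edge meets a selected label, so $\mathbb E_\omega x_e(\omega)\le1/q$ for all $e\in E$.

### 4.2. A Signed Average

The weight $\prod_u\ell_u=\sum_{A\subseteq U}\phi_A$ is supported on selections of cost $N$, and by Lemma 4 there usually are none. We keep only its terms of low order. For $b:\Omega\to\mathbb R$, let

$$\Lambda_C(b)=\sum_{|A|\le r}\mathbb E_\omega[b\,\phi_A].$$

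The next lemma shows that, on any function chosen before the table, this signed average behaves almost like a true one.

**Lemma 5.** *Let $b:\Omega\to[0,1]$ be independent of $C$. Then*

$$\|\Lambda_C(b)-\mathbb E_\omega b\|_m\le1/15\qquad\text{and}\qquad\mathbb E_C[\Lambda_C(b)^-]\le16^{-r}.$$

**Proof.** The first bound follows by summing Lemma 3(c) over $j$, with $W=\emptyset$. For the second, by convexity we may assume that $b=\mathbf 1_Y$ for some $Y\subseteq\Omega$.

*Decomposition.* Let $\tau=2^{-\varepsilon D/4}$ and start with $Y'=Y$. While $\Pr(Y')>\tau$, choose $W$ with $|W|\le D$ and a value $\xi$ that together maximize

$$2^{\lambda(W)-\kappa|W|}\Pr(Y'\mid\omega_W=\xi).\tag{9}$$

Remove the piece $Y_i=Y'\cap\{\omega_W=\xi\}$ from $Y'$, and record $W_i=W$.

Comparison with $W=\emptyset$ shows that the maximum exceeds $\tau$. Thus the piece is nonempty. By Lemma 3(b), we also have $2^{-\varepsilon|W|/2}>\tau$, so $|W|<D/2$. The process ends with disjoint pieces $Y_i$ and a remainder $Y^*$ of probability at most $\tau$. None of these sets depends on $C$.

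Consider one piece and put $\beta=\Pr(Y_i\mid\omega_W=\xi)>0$. Let $A\subseteq U\setminus W$ with $|A|\le r$. Then $|W\cup A|\le D$, so maximality in (9) gives

$$\Pr(Y_i\mid\omega_{W\cup A})\le2^{\kappa|A|-\lambda_W(A)}\beta\le4^{|A|}\beta.\tag{10}$$

Conditionally on $\omega_W=\xi$, the left-hand side has mean $\beta$. Therefore $\lambda_W(A)\le\kappa|A|$, and Lemma 3(c) applies to $W$ for all $j\le r$.

*One piece.* For this piece, we change the truncation so that vertices of $W$ are not counted. Define

$$\Gamma_i=\sum_{A:\,|A\setminus W|\le r}\mathbb E_\omega[\mathbf 1_{Y_i}\phi_A]=\sum_{A\subseteq U\setminus W,\ |A|\le r}\mathbb E_\omega\Big[\mathbf 1_{Y_i}\phi_A\prod_{u\in W}\ell_u\Big].$$

When $\omega_W=\xi$, the last product is a function $w(C)\ge0$ of mean 1 that involves only rows of vertices in $W$. Since $\phi_A$ depends on $\omega$ only through $\omega_A$, we obtain $\Gamma_i=\Pr(Y_i)\,w\,(1+g)$, where

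$$g=\sum_{j=1}^r4^j\sum_{A\subseteq U\setminus W,\ |A|=j}\mathbb E_\omega[b_A\phi_A\mid\omega_W=\xi],\qquad b_A=\frac{\Pr(Y_i\mid\omega_{W\cup A})}{4^{|A|}\beta}.$$

By (10), $0\le b_A\le1$. Lemma 3(c) gives $\|g\|_m\le\sum_{j\geq1}4^{-j}=1/3$. The variable $g$ involves only rows of vertices outside $W$, so it is independent of $w$. As $(1+g)^-\le|g|^m$, it follows that

$$\mathbb E_C[\Gamma_i^-]\le3^{-m}\Pr(Y_i).\tag{11}$$

*Change of truncation.* For $|A|>r$, let $b'_A$ be the sum of $\mathbf 1_{Y_i}$ over the pieces with $|A\setminus W_i|\le r$. The pieces are disjoint, so $0\le b'_A\le1$. Also $b'_A=0$ when $|A|>D$. Hence

$$\sum_i\Gamma_i-\Lambda_C(\mathbf 1_{Y\setminus Y^*})=\sum_{r<|A|\le D}\mathbb E_\omega[b'_A\phi_A].$$

By Lemma 3(c) with $W=\emptyset$, the expected absolute value of this difference is at most $\sum_{j>r}16^{-j}=16^{-r}/15$.

*Remainder.* For each $\omega$, we have $\mathbb E_C|\phi_A|\le2^{|A|}$. Thus $\mathbb E_C|\Lambda_C(\mathbf 1_{Y^*})|\le\tau(2N+1)^r$.

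Combining the last two estimates with (11), we get

$$\mathbb E_C[\Lambda_C(\mathbf 1_Y)^-]\le3^{-m}+16^{-r}/15+2^{-\varepsilon D/4}(2N+1)^r.$$

This is at most $16^{-r}$, since $m\geq D\ge r^2$ and $\log N=o(r)$. ■

The cost does depend on $C$, and the signed average underestimates it.

**Lemma 6.** *With probability $1-o(1)$, $\Lambda_C(\operatorname{cost}_C)\le N\log n$.*

**Proof.** We have $\mathbb E_C\Lambda_C(1)=1$. Moreover, $\mathbb E_C[\nu_u\phi_A]=0$ unless $A\subseteq\{u\}$. Hence $\mathbb E_C\Lambda_C(\nu_u)=\mathbb E_{C,\omega}[\nu_u\ell_u]=0$. By (8), $\Lambda_C(\operatorname{cost}_C)$ has mean $N$.

The cost is a combination of $O(n^2)$ coordinates of $(x(\omega),y(\omega))$, with coefficients in $[0,n]$. Each coordinate is independent of $C$. Applying Lemma 5 to each of them gives $\mathbb E_C[\Lambda_C(\operatorname{cost}_C)^-]=O(n^3)16^{-r}=o(1)$. The positive part therefore has mean $N+o(1)$, and Markov's inequality applies. ■

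### 4.3. A Cheap Feasible Point

**Proof of Theorem 3.** By Lemma 2, $Q\cap\mathcal R_n$ is the projection of a polyhedron given by equations and by affine inequalities $g_k(z)\ge0$, $k=1,\dots,M$, where $M\le2^r$.

For each $\omega$, fix a point $z(\omega)$ of this polyhedron that projects to $(x(\omega),y(\omega))$. Let $b_k(\omega)=g_k(z(\omega))\ge0$. Let $\mu_k$ be the maximum of $b_k$, attained at $\omega^k$. These choices are made before $C$ is drawn.

With probability $1-o(1)$, the conclusions of Lemmas 4 and 6 hold together with

$$\Lambda_C(b_k)\ge-4^{-r}\mu_k\quad(k=1,\dots,M),\tag{12}$$

$$\Lambda_C(1)\ge\frac9{10},\qquad\Lambda_C(x_e)\le\frac1q+\frac1{10}\quad(e\in E).\tag{13}$$

Indeed, (12) is trivial when $\mu_k=0$. Otherwise we apply Lemma 5 to $b_k/\mu_k$, and Markov's inequality shows that (12) fails for some $k$ with probability at most $M4^{-r}\le2^{-r}$. The first bound of Lemma 5 shows that (13) fails with probability $O(n^2)(2/3)^m$.

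For such a table, define

$$\hat z=\frac{\Lambda_C(z)+4^{-r}\sum_{k=1}^Mz(\omega^k)}{\Lambda_C(1)+4^{-r}M},$$

where $\Lambda_C$ acts coordinatewise. This is an affine combination of the points $z(\omega)$, so it satisfies all the equations. The denominator is positive, and its product with $g_k(\hat z)$ is at least $\Lambda_C(b_k)+4^{-r}\mu_k\ge0$. Thus the projection $(\hat x,\hat y)$ of $\hat z$ lies in $Q\cap\mathcal R_n$.

By (13), $\hat x_e\le\frac{10}9(\frac1q+\frac1{10}+2^{-r})\le\frac23$ for every $e$. Lemmas 1 and 2 now give $(\hat x,\hat y)\in\mathcal Q_n$.

By Lemma 6, this point costs at most

$$\tfrac{10}9\big(N\log n+2^{-r}O(n^3)\big)\le2N\log n.$$

By Lemma 4, the integer optimum exceeds $\rho^{1-2\varepsilon}N$. The ratio is at least $\rho^{1-2\varepsilon}/(2\log n)\ge n^{3-2\sqrt2-\varepsilon}$. ■

## 5. CONCLUSIONS

For general non-negative costs, the known relaxation of the 2ECSSP has gap $\Omega(n)$, and a formulation of size $O(n^4)$ reduces this to $O(\sqrt n\log n)$. Every cost-independent linear formulation of polynomial size has gap at least $n^{3-2\sqrt2-o(1)}$, even together with all extended $F$-partition and star-path inequalities.

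The best exponent attainable in polynomial size therefore lies between $3-2\sqrt2$ and $1/2$, and we have not determined it. Theorem 3 also leaves open what can be achieved by semidefinite formulations, by other exponentially large families of inequalities, or under metric costs.

## APPENDIX

### Proof of Lemma 3

Include each pair of vertices in $L$ independently with probability $\pi$. We show that each of (a)–(c) holds with probability $1-o(1)$.

Property (a) follows from the Chernoff bound. A fixed set of $j\le D$ vertices violates (b) with probability at most $(D^2\pi)^{(\kappa-\varepsilon/2)j}$. By (7), the probability that (b) fails is at most

$$\sum_{j\ge1}\big(ND^4\pi^{\kappa-\varepsilon/2}\big)^j\le\sum_{j\ge1}\rho^{-\varepsilon j/6}=o(1).$$

For (c), we first bound the $m$th moment by a quantity that depends only on $H$, $W$, and $j$. We then show that this quantity is small for most $H$.

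*Expansion of the moment.* Fix $H$ and data as in (c), and let $X$ be the sum inside the norm. For a set $P$ of labels, let $\bar P$ be the set of their vertices. A *pattern* is a set of $j$ labels belonging to distinct vertices outside $W$. Conditioning on the selected labels gives $X=q^{-j}\sum_PX_P$, where $P$ ranges over patterns and

$$X_P=\mathbb E_\omega\big[b_{\bar P}\phi_{\bar P}\mid\omega_W=\xi,\ s_u=a\ \ \forall(u,a)\in P\big].$$

The variable $X_P$ depends only on the rows of $P$. Its mean over any one of these rows is 0 when the others are fixed. Furthermore, $|X_P|\le\sum_{B\subseteq P}\psi_B$, where

$$\psi_B=\mathbb E_\omega\Big[\prod_{u\in\bar B}\ell_u\ \Big|\ \omega_W=\xi,\ s_u=a\ \ \forall(u,a)\in B\Big].$$

The symbols $t_f$ not fixed by $\xi$ are independent, so $\psi_B$ factors over the links meeting $\bar B$. A link with one end outside $W\cup\bar B$ contributes 1. Every other such link contributes 0 or $\sigma$. Hence $\psi_B\le\sigma^{\lambda_W(\bar B)}$.

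For $O\subseteq P$, averaging $\psi_B$ over the rows of $B\setminus O$ gives $\psi_{B\cap O}$. Therefore

$$\mathbb E_C\big[\,|X_P|\ \big|\ \text{rows of }O\big]\le2^j\sigma^{\lambda_W(\bar O)}.\tag{14}$$

Expand $X^m$ as a sum over tuples $(P_1,\dots,P_m)$ of patterns. A term has mean 0 if some label occurs in exactly one pattern. Call a tuple *repeating* if no label does so, and put $O_i=P_i\cap(P_1\cup\dots\cup P_{i-1})$. Call it *sparse* if $\lambda_W(A)\le\kappa|A|$ for every $i$ and every $A\subseteq\bar O_i$. Under the hypothesis of (c), all tuples are sparse.

Since $m$ is even, applying (14) in the order $i=m,\dots,1$ gives

$$\|X\|_m^m\le Z(W,j):=(2/q)^{mj}\sum_{\text{repeating, sparse}}\sigma^{\sum_i\lambda_W(\bar O_i)}.\tag{15}$$

The quantity $Z(W,j)$ is defined for every $H$, and it does not involve $\xi$ or the functions $b_A$.

*One tuple.* Now let $H$ be random, and fix $W$, $j$, and a repeating tuple. Put $h=\sum_i|O_i|$. The tuple has $mj-h$ distinct labels, each occurring at least twice, so $h\ge mj/2$. For the same reason, its set of vertices is $T=\bigcup_i\bar O_i$, and $|T|\le mj/2$.

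Suppose that the tuple is sparse. Then $\eta=\sum_i\lambda_W(\bar O_i)$ is at most $\kappa h$. Let $J$ be the set of links counted by at least one term of this sum, and let

$$B_i=\bar O_i\cap(\bar O_1\cup\dots\cup\bar O_{i-1}).$$

A link counted by the $i$th term and by an earlier term is counted by $\lambda_W(B_i)$, which is at most $\kappa|B_i|$. Since $\sum_i|B_i|=h-|T|$, we obtain $\eta\le|J|+\kappa(h-|T|)$. The two bounds on $\eta$, together with (7), yield

$$\sigma^\eta=(\sigma\pi)^\eta\pi^{-\eta}\le(\sigma\pi)^{\kappa h}\pi^{-|J|-\kappa(h-|T|)}\le\sigma^{\kappa h}N^{-|T|}\pi^{-|J|}.$$

The set $J$ consists of at most $2mj$ pairs from $W\cup T$, and $|W\cup T|\le mD$. There are thus at most $(mD)^{4mj}$ candidates for $J$. Each candidate $J_0$ is contained in $L$ with probability $\pi^{|J_0|}$. It follows that

$$\mathbb E_H\big[\mathbf 1[\text{sparse}]\,\sigma^\eta\big]\le(mD)^{4mj}\sigma^{\kappa h}N^{-|T|}.\tag{16}$$

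*Counting tuples.* List a tuple as a sequence of $mj$ labels. Its *type* records which positions carry the same label and which carry the same vertex. There are at most $(mj)^{2mj}\le(mD)^{2mj}$ types. A type determines $h$ and $|T|$, and at most $N^{|T|}q^{mj-h}$ sequences have that type. By (15), (16), and (7),

$$\mathbb E_HZ(W,j)\le\big(2(mD)^6\big)^{mj}\max_{h\ge mj/2}(\sigma^\kappa/q)^h\le\big(128D^{18}\rho^{-\varepsilon/2}\big)^{mj}\le32^{-mj}.$$

The last step uses $D^{18}\le\rho^{9\varepsilon/20}$.

By Markov's inequality, $Z(W,j)>16^{-mj}$ with probability at most $2^{-m}$. There are at most $D(N+1)^D=o(2^m)$ pairs $(W,j)$. Hence, with probability $1-o(1)$, we have $Z(W,j)\le16^{-mj}$ for all of them, and (15) gives (c). ■
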